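# Model-Free Tests of Direct Coupling with Unknown Neighbors: Finite-Sample Validity and Detection Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two positions of a protein are directly coupled if they remain dependent given all other positions. Partial correlation tests remove only linear effects and therefore test a different hypothesis. We test conditional independence itself, from $N$ independent sequences of length $m$ over a fixed alphabet of size $q$. The two positions are assumed to have at most $s$ other neighbors each. The bound $s$ is known, but the neighbors are not. Our tests hold their level at every sample size, under interactions of any order and with arbitrarily rare letters. They search over $m^{O(s)}$ candidate sets.

Put $K=q^s$ and $L=s\log m$. Consider a coupling of constant sign, as in a Potts model, between letters whose conditional probabilities are bounded below. For $K\le N$, the smallest detectable log odds ratio has order $N^{-1/2}+(\sqrt{KL}+L)/N$, provided this quantity is small. For $K>N$ the order is $K/N^{3/2}$, with the same proviso and up to a factor $\sqrt L$. We also treat couplings of arbitrary form. When $\log m=K^{o(1)}$, a sample of size $K^{6/7+o(1)}$ is necessary and sufficient to find all couplings above a small fixed strength, with no false edge, in any Markov random field of degree $s$. The lower bounds assume $m\ge 2s^3+2$.

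## 1 Introduction

Contact prediction from a multiple sequence alignment (MSA) rests on telling direct dependence between positions from dependence transmitted through other positions. Direct coupling analysis does this by fitting a Potts model (Morcos et al., 2011). PSICOV does it by inverting the covariance matrix of the one-hot encoded sequences (Jones et al., 2012). Neither method controls an error probability.

Yang et al. (2026) turned the task into a testing problem that requires no parametric model. Their method, CATParc, regresses the indicators at two positions on those at the remaining positions and tests whether the residuals are correlated. Its asymptotic validity requires sub-Gaussian data and a well-conditioned, block-sparse precision matrix. In their simulations based on real data, sequences carrying rare amino acids are removed first.

Linear regression, however, does not remove every indirect effect. This leaves open the question behind their proposal: can direct coupling itself be tested without a model, and how many sequences does it take? We answer it when the positions concerned have few neighbors.

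### 1.1 Data format and related notations

We observe $N$ independent copies of $X\in[q]^m$, where $m\ge4$ and $q\ge2$ is fixed. For proteins $q=21$, counting the gap. Fix two positions $i\ne j$, and let $Z$ collect the letters at the other positions.

For a given $1\le s\le m-2$, let $\mathcal S$ be the family of $s$-element sets of those other positions. Write
$$K=q^s,\qquad L=s\log m .$$
Thus $Z_S$ takes at most $K$ values for $S\in\mathcal S$, and $|\mathcal S|\le e^L$.

### 1.2 Direct coupling for multivariate categorical variables

Absence of direct coupling means $X_i\perp X_j\mid Z$. This neither implies nor follows from zero partial correlation. For example, let $Z_1,Z_2$ be independent fair signs.

- If $X_i$ and $X_j$ are independent noisy copies of $Z_1Z_2$, they are conditionally independent, but their partial correlation is positive.
- If the law of $(X_i,X_j)$ given $Z$ is $(1+\tfrac12Z_1x_ix_j)/4$, they are coupled, but their partial correlation is zero.

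Spurious partial correlations also occur in pairwise models, already on a four-cycle (Loh and Wainwright, 2013).

Call $S\in\mathcal S$ a *neighbor set* of $i$ if $X_i\perp Z\mid(Z_S,X_j)$. Say that $S$ *separates* $i$ if $X_i\perp(X_j,Z)\mid Z_S$. The definitions for $j$ are symmetric.

**Assumption 1.** Each of $i$ and $j$ has a neighbor set.

The null class $\mathcal N$ consists of the laws for which some set separates $i$ and some set separates $j$. A strictly positive law satisfying Assumption 1 belongs to $\mathcal N$ exactly when $X_i\perp X_j\mid Z$, by the intersection property of conditional independence. We do not assume positivity, and the law of $Z$ is unrestricted.

We consider two kinds of alternatives. The first has a coupling whose sign does not depend on the rest of the sequence.

**Assumption 2.** There are letters $a\neq a'$ and $b\ne b'$ such that, almost surely, the four corresponding probabilities $p_{ab}(Z)=\mathbb P(X_i=a,X_j=b\mid Z)$ are at least $c_0>0$, and
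$$\log\frac{p_{ab}(Z)\,p_{a'b'}(Z)}{p_{ab'}(Z)\,p_{a'b}(Z)}\ge\delta .$$

Let $\mathcal A(\delta)$ be the class of laws satisfying Assumptions 1 and 2. In a Potts model the displayed log odds ratio is the constant $J_{ij}(a,b)+J_{ij}(a',b')-J_{ij}(a,b')-J_{ij}(a',b)$. Assumption 2 is used only for power.

The second kind of alternative is an arbitrary coupling. We measure it by
$$\varepsilon_{ij}=\tfrac12\sum_a\mathbb E\,\big|\mathbb P(X_i=a\mid X_j,Z)-\mathbb P(X_i=a\mid Z)\big| .$$
This is the total variation distance to the law obtained by making $X_i$ and $X_j$ independent given $Z$. It vanishes exactly under conditional independence.

### 1.3 Statistical tests for direct coupling

The natural procedure estimates the two conditional means and correlates the residuals. The usual bound on its bias is the product of the two estimation errors, which is of order $(K+L)/N$. That argument justifies the test only when $K+L=o(\sqrt N)$.

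We obtain three results that go beyond this range.

1. A min–max residual covariance behaves like its oracle counterpart under $\mathcal N$ whenever $KL+L^2=o(N)$. For polynomial $m$ and large $N$, this about doubles the admissible number of neighbors.
2. We find the detection boundary for $\mathcal A(\delta)$, up to constants when $K\le N$ and up to $\sqrt L$ otherwise. A small fixed coupling needs about $K^{2/3}$ sequences, although order $K^{1/2}$ would suffice if the neighbors were known.
3. Arbitrary couplings of fixed strength, and hence the graph, can be found from about $K^{6/7}$ sequences. This exponent is optimal. Such a sample cannot contain more than a vanishing fraction of the $K$ possible configurations of the neighbors.

Here "about" hides powers of $L$, and the lower bounds assume $m\ge2s^3+2$.

### 1.4 Organization and more notations

Section 2 presents the statistics, states the results and compares them with earlier work. Section 3 discusses implementation, and Section 4 concludes. The proofs are in the Supplementary Materials that follow.

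For $\alpha\in(0,1/2)$, put
$$\ell=\log(8q^4/\alpha),\qquad x=L+\ell,\qquad\lambda=\sqrt{x/2},\qquad\rho=\sqrt{K+x}.$$
The norm $\|\cdot\|$ is Euclidean. Positive constants $c,C$ may change from line to line. They depend only on $q$ and, where Assumption 2 is used, on $c_0$.

## 2 Statistical framework for inferring direct coupling

### 2.1 Estimation procedure

Sequences with the same value of $Z_S$ form an *$S$-cell*. Let $\mathcal V_S\subset\mathbb R^N$ be the space of vectors that are constant on $S$-cells, so that $\dim\mathcal V_S\le K$. The projection $\Pi_S$ onto $\mathcal V_S$ takes cell averages, and we write $R_S=I-\Pi_S$. This is regression on the one-hot encoding of the whole word $Z_S$.

Let $Y,W\in\{0,1\}^N$ indicate $X_i=a$ and $X_j=b$ in the $N$ sequences. Put $r_S=R_SY$ and $r'_T=R_TW$. Let $\hat r$ be a shortest vector among the $r_S$, and $\hat r'$ a shortest among the $r'_T$. Our statistic is
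$$\Psi=\min_{S\in\mathcal S}\ \max_{T\in\mathcal S}\Big\{\langle r_S,r'_T\rangle+\lambda\|r_S-\hat r\|-\lambda\|r'_T-\hat r'\|\Big\}.\tag{2.1}$$

Under the null, the array $\langle r_S,r'_T\rangle$ has an entire row of unbiased entries, indexed by a set separating $i$. It also has an entire column of unbiased entries, indexed by a set separating $j$. The row bounds a min–max from above and the column bounds it from below, so neither set has to be identified. The penalties absorb the fluctuations along that row and that column.

**Theorem 1.** *Let $P\in\mathcal N$, and let $e=Y-\mathbb E(Y\mid Z)$ and $e'=W-\mathbb E(W\mid Z)$ be the oracle residual vectors. With probability at least $1-6e^{-\ell}$,*
$$|\Psi-\langle e,e'\rangle|\le6\lambda\rho .$$

**Remark 1.** Suppose $KL+L^2=o(N)$, and let $\ell\to\infty$ slowly enough that $\lambda\rho=o(\sqrt N)$. Compute $\Psi_{ab}$ for every pair of letters. By Theorem 1, the matrix $(\Psi_{ab})/\sqrt N$ differs by $o_p(1)$ from a normalized sum of independent, bounded, centered matrices. If their covariance converges, then $N^{-1}\sum_{a,b}\Psi_{ab}^2$ has a weighted Chi-squared limit, whose weights are the eigenvalues of the limiting covariance. This is the analogue for conditional independence of Theorem 1 of Yang et al. (2026).

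### 2.2 Testing framework for couplings of constant sign

#### 2.2.1 Construction of the test

When $K$ exceeds $N$, most cells may contain at most one sequence, and we need a second statistic. Call $(k,k',k'')$ an *$(S,T)$-triple* if these are distinct sequences, $k$ and $k'$ share $Z_S$, and $k$ and $k''$ share $Z_T$. Using only $Z$, choose a maximal family of disjoint $(S,T)$-triples. Let $M_{S,T}$ be its size, and put
$$D_{S,T}=\sum_{(k,k',k'')}(Y_k-Y_{k'})(W_k-W_{k''}).$$

**Test I.** For each choice of $a\ne a'$ and $b\ne b'$, keep the sequences with $X_i\in\{a,a'\}$ and $X_j\in\{b,b'\}$, and compute the statistics on them. Reject if, for some choice, at least one of the following holds:

- (Ia) $\Psi>\sqrt{N\ell/2}+6\lambda\rho$.
- (Ib) For every $S$ there is a $T$ with $D_{S,T}>\sqrt{2xM_{S,T}}$.

The test uses neither $c_0$ nor $\delta$.

#### 2.2.2 Main results on the detection boundary

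**Theorem 2.** *For every $N$ and every $P\in\mathcal N$, Test I rejects with probability at most $\alpha$. For every $P\in\mathcal A(\delta)$ it rejects with probability at least $1-\alpha$, provided*
$$\delta\ge C\left\{\sqrt{\frac\ell N}+\frac{\sqrt{Kx}+x}{N}+\frac{K\sqrt x}{N^{3/2}}\right\}.\tag{2.2}$$

**Theorem 3.** *Suppose $m\ge2s^3+2$, $c_0\le1/20$ and*
$$0<\delta\le c\min\left\{1,\ \frac1{\sqrt N}+\frac{\sqrt{KL}+L}{N}+\frac{K}{N^{3/2}}\right\}.\tag{2.3}$$
*Then, for every test, the largest Type I error over $\mathcal N$ plus the largest Type II error over $\mathcal A(\delta)$ is at least $0.9$.*

Fix $\alpha\le1/3$, so that $x\asymp L$, and take $m$ and $c_0$ as in Theorem 3. For $K\le N$ the last terms in (2.2) and (2.3) are dominated by the others. The detection boundary, whenever it is below a small constant, therefore has exact order
$$\frac1{\sqrt N}+\frac{s\log m}{N}+\frac{\sqrt{q^s\,s\log m}}{N}.$$
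The first two terms form the minimax rate for an entry of a sparse Gaussian precision matrix (Ren et al., 2015). The third is the additional cost of allowing arbitrary interactions. Couplings of order $N^{-1/2}$ are detectable if and only if $KL+L^2=O(N)$.

For a small fixed $\delta$ and $\log m=K^{o(1)}$, the required sample size is $K^{2/3+o(1)}$.

**Remark 2.** If a neighbor set $S$ of $i$ were known, one could sum $(Y_k-Y_{k'})(W_k-W_{k'})$ over disjoint pairs in the same $S$-cell, in the manner of Mantel and Haenszel (1959). The analysis of (Ib), with pairs in place of triples, shows that order $K^{1/2}$ sequences then suffice for fixed $\delta$. The proof of Theorem 3 shows that uncertainty between just two candidate sets raises the exponent to $2/3$.

### 2.3 Identifying arbitrary couplings and the contact graph

A coupling whose sign changes with $Z$ can cancel in the statistics above. To detect it, we try to refute every claim of the form "$S$ separates $i$".

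Fix $S,S'\in\mathcal S$ and a letter $a$, and proceed as follows.

1. Group the sequences by $(Z_{S'},X_j)$. Within each group, pair consecutive sequences and discard any leftover. Call the two members of a pair its training member and its test member.
2. Let $Y^{\rm tr}$ and $Y^{\rm te}$ indicate $X_i=a$ in these members. Both vectors are indexed by pairs.
3. Let $\Pi$ average over pairs in the same group. Let $R$ subtract the average over pairs whose test members share $Z_S$.

Say that $(S',a)$ *refutes* $S$ if
$$\langle w,Y^{\rm te}\rangle>\lambda\|w\|,\qquad\text{where } w=R\,\Pi\,Y^{\rm tr}.$$

**Test II.** Reject if every $S\in\mathcal S$ is refuted by some $(S',a)$.

The vector $\Pi Y^{\rm tr}$ may estimate the conditional probabilities very poorly. The test exploits the fact that it is unbiased for the right $S'$.

Define
$$N_*(\varepsilon,x)=\frac{\sqrt{Kx}+x}{\varepsilon^2}+\min\left\{\frac{K^{7/8}x^{1/8}}{\varepsilon},\ \frac{K^{6/7}x^{1/7}}{\varepsilon^{8/7}}\right\}.$$

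**Theorem 4.**

*(a) If some set separates $i$, Test II rejects with probability at most $\alpha$, for every $N$.*

*(b) If $i$ has a neighbor set, $\varepsilon_{ij}\ge\varepsilon>0$ and $N\ge CN_*(\varepsilon,x)$, Test II rejects with probability at least $1-\alpha$.*

*(c) Suppose $m\ge2s^3+2$ and $\varepsilon\le c$. Consider any test of $\mathcal N$ against the laws satisfying Assumption 1 and $\varepsilon_{ij}\geq\varepsilon$. If both its errors are at most $1/3$, then*
$$N\ge c\left[\frac{\sqrt{KL}+L}{\varepsilon^2}+\min\left\{\frac{K^{7/8}}{\varepsilon},\frac{K^{6/7}}{\varepsilon^{8/7}}\right\}\right].$$

The second term in (c) is the lower bound of Canonne et al. (2018) for a known conditioning set. For fixed $\alpha$, parts (b) and (c) differ by a factor of order at most $L^{1/7}$.

**Corollary 1.** *Let $G$ be a graph of maximum degree at most $s$, and suppose each position is independent of its non-neighbors given its neighbors. Apply Test II to every pair at level $\alpha/m^2$.*

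*For every $N$, all reported pairs are edges of $G$ with probability at least $1-\alpha$. If $N\ge CN_*(\varepsilon,L+\log(1/\alpha))$, then with probability at least $1-\alpha$ all reported pairs are edges and every pair with $\varepsilon_{ij}\ge\varepsilon$ is reported.*

*For small fixed $\varepsilon$, fixed $\alpha\le 1/3$ and $\log m=K^{o(1)}$, the optimal sample size for this task is $q^{6s/7+o(s)}$.*

### 2.4 Comparison with other approaches

*Residual covariances.* Shah and Peters (2020) show that conditional independence testing needs restrictions on the null. Their generalized covariance measure is valid when the product of the two mean squared regression errors is $o(1/N)$. With the standard bounds for cell means, this is the condition $K+L=o(\sqrt N)$. Newey and Robins (2018) obtain smaller remainders for a prescribed regression basis. Here the basis is itself unknown. Chang and Kuchibhotla (2026) remove sparsity from inference on precision matrices, but the target remains linear.

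*Sources of the constructions.* Comparing rows and columns of an array of doubly robust estimates is the idea behind the model selection criteria of Cui and Tchetgen Tchetgen (2024). Statistic (2.1) is a penalized use of that idea. Rejecting a union of hypotheses by rejecting each member is the intersection–union principle (Berger, 1982). Learning a direction on one part of the data and testing it on another also underlies the method of Lundborg et al. (2024).

*Discrete testing.* Canonne et al. (2018) found the exponent $6/7$ when the conditioning variable is given. Applying their test to each candidate $S$ does not solve our problem. A wrong set can make two directly coupled positions independent, unless a faithfulness condition is imposed. Test II refutes such sets as well. A term of the form $\sqrt{KL}+L$ appears in Beretta et al. (2025), who study noiseless Boolean functions of few variables.

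*Graph recovery.* The guarantees of Bresler et al. (2013), Klivans and Meka (2017) and Vuffray et al. (2020) involve lower bounds on probabilities or upper bounds on interaction strengths. Approaches through conditional entropy estimation, such as that of Gao and Aragam (2021), have sample bounds at least nearly linear in the number of configurations. Corollary 1 needs no such probability or strength bounds, and its sample size is polynomially smaller than $K$. To our knowledge, this guarantee and the boundary in Theorems 2 and 3 are new.

## 3 Implementation

Both tests require only grouping sequences and computing averages. Each examines at most $m^{2s}$ pairs of sets, at a cost nearly linear in $N$ for each pair. The running time is therefore polynomial for fixed $s$.

An exponent growing with $s$ appears hard to avoid. Suppose $Z$ consists of independent fair signs. Let a label be either an independent fair sign or a copy of $\sigma=\prod_{k\in S}Z_k$ with correlation $2\sqrt\tau/(1+\tau)$. With probability $(1+\tau)/2$, set both $X_i$ and $X_j$ equal to the label. Otherwise, let $X_i=-X_j$ be a fresh fair sign.

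An independent label gives a Potts model with the single edge $\{i,j\}$. A parity label gives the conditional law $(1+\sqrt\tau\sigma x_i)(1+\sqrt\tau\sigma x_j)/4$, which lies in $\mathcal N$. Hence any valid test with power against one Potts edge also detects noisy $s$-sparse parities. That problem is widely conjectured to need time $m^{\Omega(s)}$.

## 4 Conclusions and discussions

A bound on the number of neighbors is enough to test direct coupling at a guaranteed level from independent sequences. No trimming of rare amino acids is needed for validity. The lower bounds also show where modeling becomes necessary. With $q=21$, the quantity $q^{2s/3}$ exceeds the depth of a typical alignment for modest $s$, and beyond that point any uniformly valid and powerful test must use further assumptions.

Two gaps remain: the factor $\sqrt L$ between Theorems 2 and 3 when $K>N$, and the factor of at most $L^{1/7}$ in Theorem 4. The bound $K/N^{3/2}$ is proved for classes that restrict only the two tested positions. Other positions have degree up to $2s+1$ in its construction. We have not treated phylogenetic dependence or evaluated the tests numerically, and their explicit thresholds are conservative.

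## SUPPLEMENTARY MATERIALS

### A Preliminary results

**Lemma A.1.** *Let $e$ have independent centered coordinates, each confined to an interval of length one. For a fixed vector $w$, a fixed orthogonal projection $\Pi$ of rank at most $2d$, and $t>0$,*
$$\mathbb P\big(\langle w,e\rangle>\sqrt{t/2}\,\|w\|\big)\le e^{-t},\qquad\mathbb P\big(\|\Pi e\|^2>d+t\big)\le e^{-t}.$$

*Proof.* The first bound is Hoeffding's inequality. For the second, let $g$ be an independent standard Gaussian vector. Hoeffding's lemma gives
$$\mathbb E\exp(\|\Pi e\|^2)=\mathbb E\exp(\sqrt2\langle\Pi g,e\rangle)\le\mathbb E\exp(\|\Pi g\|^2/4)\le2^d .$$
Apply Markov's inequality. ∎

**Lemma A.2.** *Write $Y=f+u$ with $f\in\mathcal V_{S^*}$. Suppose that, for every $S$, the projection of $u$ onto $\mathcal V_S+\mathcal V_{S^*}$ has norm at most $h$. Then*
$$\|r_{S^*}-u\|\le h,\qquad\|\hat r-u\|\le2h,\qquad\|r_{S^*}-\hat r\|\le3h .$$

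*Proof.* The first bound holds because $r_{S^*}-u=-\Pi_{S^*}u$. Put $\hat f=Y-\hat r$. Since $\|\hat r\|\le\|u\|$, we have $\|\hat f-f\|^2\le2\langle u,\hat f-f\rangle\le2h\|\hat f-f\|$. This gives the second bound, and the third follows. ∎

We also use the following consequence of the lower-tail inequality of McDiarmid and Reed (2006). Let $H\ge0$ be a function of independent variables. Suppose there are functions $H_k$, not depending on the $k$th variable, with $0\le H-H_k\le1$ and $\sum_k(H-H_k)\le3H$. Then
$$\mathbb P(H\le\mathbb EH/2)\le\exp(-\mathbb EH/26).\tag{A.1}$$

**Lemma A.3.** *Let $N\ge3$ and $\Gamma=N\min(1,N/K)^2$. For any law of $Z$ and any $S,T$, we have $M_{S,T}\ge c\Gamma$ with probability at least $1-e^{-c\Gamma}$.*

*Proof.* Let $H$ be the largest size of a family of disjoint triples. A maximal family has size at least $H/3$. Deleting a sequence lowers $H$ by at most one, and it can do so only for the $3H$ members of a largest family. So (A.1) applies, and it suffices to show $\mathbb EH\ge c\Gamma$.

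Put $K_1=8\max(K,N)$. By auxiliary randomization, split each value of $Z_S$ of probability $p$ into $\lceil K_1p\rceil$ equally likely labels. Do the same for $Z_T$. Each side now has at most $2K_1$ labels, all of probability at most $1/K_1$.

With probability at least $1/2$, both labels of a sequence have probability at least $1/(8K_1)$. Hence three given sequences form a triple for the refined labels with probability at least $1/(128K_1^2)$. Such a triple carries at most four labels. All other sequences avoid these labels with probability at least $1-4N/K_1\ge1/2$.

Triples that are isolated in this way are equal or disjoint as sets. Therefore $\mathbb EH\ge\binom N3/(256K_1^2)\ge c\Gamma$. ∎

### B Proof of Theorem 1

Let $S^*$ separate $i$ and $T^*$ separate $j$. Condition on $Z$ in all sequences. Then $e$ and $e'$ are independent, $Y-e\in\mathcal V_{S^*}$, and $W-e'\in\mathcal V_{T^*}$.

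By Lemma A.1, the following hold outside an event of probability $(4|\mathcal S|+2)e^{-x}\le6e^{-\ell}$.

1. The projections of $e$ onto all $\mathcal V_S+\mathcal V_{S^*}$, and of $e'$ onto all $\mathcal V_T+\mathcal V_{T^*}$, have norm at most $\rho$.
2. For all $T$, $\langle e,R_{S^*}(r'_T-e')\rangle\le\lambda\|r'_T-e'\|$.
3. For all $S$, $\langle e',R_{T^*}(r_S-e)\rangle\ge-\lambda\|r_S-e\|$.
4. $\langle\Pi_{S^*}e,e'\rangle\ge-\lambda\|\Pi_{S^*}e\|$ and $\langle e,\Pi_{T^*}e'\rangle\le\lambda\|\Pi_{T^*}e'\|$.

In items 2–4 we condition on one of $Y,W$ and apply the lemma to the residual of the other.

Since $r_{S^*}=R_{S^*}e$, for every $T$ we have
$$\langle r_{S^*},r'_T\rangle=\langle e,e'\rangle-\langle\Pi_{S^*}e,e'\rangle+\langle e,R_{S^*}(r'_T-e')\rangle .$$
Lemma A.2 gives $\|r'_T-e'\|\le\|r'_T-\hat r'\|+2\rho$ and $\|r_{S^*}-\hat r\|\le3\rho$. Taking $S=S^*$ in (2.1) therefore yields $\Psi\le\langle e,e'\rangle+6\lambda\rho$.

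Symmetrically, for every $S$,
$$\langle r_S,r'_{T^*}\rangle\ge\langle e,e'\rangle-3\lambda\rho-\lambda\|r_S-\hat r\|,$$
and $\|r'_{T^*}-\hat r'\|\le3\rho$. Taking $T=T^*$ in (2.1) yields $\Psi\ge\langle e,e'\rangle-6\lambda\rho$. ∎

### C Proof of Theorem 2

**Level.** A law in $\mathcal N$ has the form $P(z)f(x_i\mid z_{S^*})g(x_j\mid z_{T^*})$. Conditioning on $X_i\in\{a,a'\}$ and $X_j\in\{b,b'\}$ preserves this form. Given which sequences are kept, they are thus an independent sample from a law in $\mathcal N$.

By Theorem 1 and Lemma A.1, condition (Ia) has probability at most $7e^{-\ell}$. Given $(W,Z)$, the terms of $D_{S^*,T}$ are independent, centered and bounded by one. Hoeffding's inequality and a union bound over $T$ show that (Ib) has probability at most $e^{-\ell}$. There are at most $q^4$ choices of letters, so the level is at most $8q^4e^{-\ell}=\alpha$.

**Power.** Use the letters from Assumption 2, and let $T^*$ be a neighbor set of $j$. Necessarily $\delta\le2\log(1/c_0)$, so (2.2) makes $N/x$ as large a constant as we wish. With probability at least $1-e^{-\ell}$, at least $2c_0N$ sequences are kept. Condition on such a kept set.

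In the kept sample, each value of $(Y,W)$ has conditional probability at least $c_0$ given $Z$, and
$$\mathbb E(W\mid Y,Z)=g_0(Z_{T^*})+g_1(Z_{T^*})\,Y .$$
In terms of the conditional $2\times2$ table,
$$1\ge g_1=\frac{p_{11}p_{00}-p_{10}p_{01}}{(p_{11}+p_{10})(p_{01}+p_{00})}\ge4c_0^2\delta .$$

*Case 1: $K>c_0^3N/4$.* Given $(Y,Z)$, a term of $D_{S,T^*}$ has mean
$$g_1\,(Y_k-Y_{k'})(Y_k-Y_{k''})=g_1\mathbf 1\{Y_k\ne Y_{k'}=Y_{k''}\}.$$
Given $Z$, the terms are therefore independent with means at least $c\delta$, whatever $S$ is.

Let $\Gamma$ be as in Lemma A.3. In this case (2.2) implies $\Gamma\delta^2\ge C'x$, with $C'$ as large as we wish. By that lemma and Hoeffding's inequality, outside probability $2e^{-\ell}$ every $S$ satisfies $M_{S,T^*}\ge c\Gamma$ and
$$D_{S,T^*}\ge c\delta M_{S,T^*}-\sqrt{2xM_{S,T^*}}>\sqrt{2xM_{S,T^*}} .$$
Thus (Ib) holds.

*Case 2: $K\le c_0^3N/4$.* We may assume $\rho^2\le c_0^3N/2$. Regard $g_0$ and $g_1$ as vectors in $\mathcal V_{T^*}$, and put $u=W-\mathbb E(W\mid Y,Z)$. By Lemma A.1, the following hold outside probability $4e^{-\ell}$.

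1. The projection of $u$ onto every $\mathcal V_T+\mathcal V_{T^*}$ has norm at most $\rho$.
2. For all $S$, $\|\Pi_S(Y-\mathbb E(Y\mid Z))\|\le\rho$.
3. For all $S$, $\langle R_{T^*}(r_S-\hat r),u\rangle\ge-\lambda\|r_S-\hat r\|$.
4. $\langle R_{T^*}\hat r,u\rangle\ge-\sqrt{N\ell/2}$.

Because $g_0$ and $g_1$ are constant on $T^*$-cells,
$$\langle r_S,r'_{T^*}\rangle=A_S+\langle R_{T^*}r_S,u\rangle,\qquad A_S=\sum_kg_{1,k}\,(R_SY)_k\,(R_{T^*}Y)_k .$$
Both residuals in a summand are nonnegative if $Y_k=1$ and nonpositive if $Y_k=0$. Every summand is therefore nonnegative.

The coordinates of $\mathbb E(Y\mid Z)$ lie in $[2c_0,1-2c_0]$. By item 2, both residuals have absolute value at least $c_0$ for all but $2\rho^2/c_0^2\le c_0N$ indices. Consequently
$$A_S\ge c\delta N,\qquad\|g_1\|^2\le(A_S+2\rho^2)/c_0^2 .$$
Lemma A.2, applied to $W$ with $f=g_0$, gives $\|r'_{T^*}-\hat r'\|\le3(\rho+\|g_1\|)$. Take $T=T^*$ in (2.1), and use items 3 and 4 and $\lambda\le\rho$. We obtain
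$$\Psi\ge\min_S\Big\{A_S-\sqrt{N\ell/2}-3\lambda(\rho+\|g_1\|)\Big\}\ge\tfrac12\min_SA_S-\sqrt{N\ell/2}-C\lambda\rho .$$
By (2.2), condition (Ia) holds.

In either case the failure probability is at most $5e^{-\ell}\le\alpha$. ∎

### D Proof of Theorem 3

It suffices to treat the three terms of the sum in (2.3) separately. For each we give priors on $\mathcal N$ and $\mathcal A(\delta)$ whose sample laws are within $0.1$ in total variation.

Positions $i$ and $j$ use two letters, coded as $y,w\in\{\pm1\}$. Put $\tau=\tanh(\delta/4)$. Let $P_1$ make $(y,w)$ independent of $Z$, with law $(1+\tau yw)/4$. Then $P_1\in\mathcal A(\delta)$.

The Chi-squared divergence of $P_1$ from the same law with $\tau=0$ is $\tau^2$ for one sequence. This proves the term $N^{-1/2}$.

#### D.1 The term $(\sqrt{KL}+L)/N$

For functions of $Z$, write $\langle\sigma,\sigma'\rangle=\mathbb E_Z[\sigma(Z)\sigma'(Z)]$.

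**Lemma D.1.** *Let $m\ge2s^3+2$. There are a law for $Z$ and a random $\pm1$-valued function $\sigma$ of $s$ of its coordinates such that, for an independent copy $\sigma'$,*
$$\mathbb E\exp(\kappa\langle\sigma,\sigma'\rangle)\le1.01\qquad\text{whenever }0\le\kappa\le c(\sqrt{KL}+L).$$

*Proof.* Let $S,S'$ be independent and uniform in $\mathcal S$. Put $t=|S\cap S'|$ and $p=m-2$. Compare the hypergeometric law with the binomial law (Hoeffding, 1963). For $0\le\eta\le1/6$, this gives
$$\mathbb E\,p^{\eta t}\le\exp\{s^2(p^\eta-1)/p\}\le\exp\{p^{-1/3}(p^\eta-1)\}\le e^{3\eta}.\tag{D.1}$$
Note also that $L/s\le2\log p$.

Suppose first that $L\ge K$. Let $Z$ consist of independent fair signs, and take $\sigma=\prod_{k\in S}Z_k$. Then $\langle\sigma,\sigma'\rangle=\mathbf 1\{t=s\}\le t/s$ and $\kappa\le2cL$. The claim follows from (D.1).

Now suppose $L<K$. Let $Z$ be uniform on $[q]^p$, and let $\sigma$ assign independent fair signs to the $K$ values of $Z_S$. Given $S$ and $S'$,
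$$\langle\sigma,\sigma'\rangle=q^{-t}\sum_{z\in[q]^t}\bar\sigma(z)\bar\sigma'(z),$$
where all the factors are independent averages of $q^{s-t}$ fair signs. Each is sub-Gaussian with variance proxy $q^{t-s}$. Since $\kappa\le2c\sqrt{KL}\le K/2$, the conditional exponential moment is at most
$$(1-\kappa^2/K^2)^{-q^t/2}\le\exp(4c^2Lq^{t-s})\le\exp\{4c^2(1+Lt/s)\}.$$
The last step uses $L<K$ when $t=0$, and $q^{t-s}\le t/s$ when $t\ge1$. Apply (D.1) again. ∎

Let $P_\sigma\in\mathcal N$ have conditional law $(1+\sqrt\tau\sigma y)(1+\sqrt\tau\sigma w)/4$. Then
$$\frac{dP_\sigma}{dP_1}=1+\frac{\sqrt\tau\,\sigma\,(y+w)}{1+\tau yw}.$$
It follows that
$$1+\chi^2\big(\mathbb E_\sigma P_\sigma^{\otimes N}\,\big\|\,P_1^{\otimes N}\big)=\mathbb E\Big(1+\frac{2\tau}{1+\tau}\langle\sigma,\sigma'\rangle\Big)^N .$$
By Lemma D.1 this is at most $1.01$ when $N\delta\le c(\sqrt{KL}+L)$, as required.

#### D.2 The term $K/N^{3/2}$

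If $K\le C_1NL$, this term is at most $\sqrt{C_1}$ times $\sqrt{KL}/N$. So assume $K>C_1NL$, with $C_1$ large. Put $B=2\lfloor K/(18N)\rfloor$. Then $9BN\le K$ and $B\ge K/(18N)$. Since $\log N\le s\log q\le CL$, we also have $N2^{-B}\le0.01$.

**Step 1: Two keys.** Fix two disjoint sets of $s$ positions, and call the words on them the first key and the second key. The remaining coordinates of $Z$ are constant.

A sequence chooses one of $N$ *blocks* uniformly. Each key records this block together with one of $9B$ *slots*. The slots are divided equally among nine *types*
$$t=(t_1,t_2)\in\mathcal C=\{-\tfrac12,0,\tfrac12\}^2 .$$

Independently of its block, the sequence draws types $t,t'$ and an outcome $o=(y,w)$ from a law $\nu$. Its first key then takes a slot of type $t$. Half of these slots have probability $(1+\xi_t)/B$, and half have probability $(1-\xi_t)/B$. Its second key independently takes a slot of type $t'$, with parameters $\xi'_{t'}$.

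The prior permutes the names of the slots uniformly, independently for each block and each key. For fixed permutations, each key determines its type.

Write $p_t(o)=(1+t_1y)(1+t_2w)/4$. We use two choices of $\nu$.

- *Null.* Draw $t'$ with probability $(1+36\tau t'_1t'_2)/9$, and draw $o$ from $p_{t'}$. Put $t=t'$, except that if $t'=\pm(\frac12,\frac12)$ we put $t=-t'$ with probability $\gamma$.
- *Alternative.* Draw $(t,o)$ with probability $p_t(o)(1+\tau yw)/9$. Put $t'=t$, except that if $t=\pm(\frac12,-\frac12)$ we put $t'=-t$ with probability $\gamma'$.

Under the null, the second key separates both positions. Under the alternative, the first key is a neighbor set of both, and the conditional log odds ratio equals $\delta$. The four conditional probabilities are at least $1/20$ for small $\tau$. So the priors are supported on $\mathcal N$ and $\mathcal A(\delta)$.

The average of $t_1^2t_2^2$ over $\mathcal C$ is $1/36$. Hence $o$ has law $(1+\tau yw)/4$ under both hypotheses.

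**Step 2: Matching pairs.** Let $\nu_t\in\mathbb R^4$ list the joint probabilities of first type $t$ and each outcome. Two sequences in the same block share their first key and have outcomes $o,\tilde o$ with probability $\mathsf M(o,\tilde o)/B$, where
$$\mathsf M=\sum_t(1+\xi_t^2)\,\nu_t\nu_t^{\top}.$$
Define $\mathsf M'$ in the same way for the second key. We choose the parameters so that both matrices agree under the two hypotheses.

Symmetric $4\times4$ matrices form a space of dimension ten. On it define
$$\mathcal D(\mathsf M)=\mathsf M(++,--)-\mathsf M(+-,-+).$$
The nine matrices $p_tp_t^\top$ lie in the kernel of $\mathcal D$. As functions of $t$, their entries span all monomials $t_1^kt_2^l$ with $k,l\le2$, and these span all functions on $\mathcal C$. The nine matrices are therefore linearly independent and form a basis of the kernel.

Fix $\xi_t=1/2$ under the null. Regard $E=\mathsf M_{\rm null}-\mathsf M_{\rm alt}$ as a function of $\tau$, $\gamma$ and the nine alternative parameters $\xi_t$. It vanishes at $\tau=\gamma=0$, $\xi_t=1/2$. Its derivatives at this point are as follows.

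- The derivatives in $\xi_t$ are $-p_tp_t^\top/81$. They span the kernel of $\mathcal D$.
- The derivative in $\gamma$ is a negative multiple of $vv^\top$, where $v(y,w)=y+w$. Since $\mathcal D(vv^\top)<0$, we have $\partial_\gamma\mathcal D(E)>0$.
- We have $\partial_\tau\mathcal D(E)<0$. Indeed, at $\gamma=0$ each null $\nu_t$ is a multiple of $p_t$, whereas each alternative $\nu_t$ has $\mathcal D(\nu_t\nu_t^\top)=4\tau p_t(++)p_t(--)/81$.

By the implicit function theorem, $E=0$ has a solution for all small $\tau>0$, with $0<\gamma\le C\tau$ and $|\xi_t-1/2|\le C\tau$.

For the second key, fix $\xi'_t=1/2$ under the alternative. Solve $E'=\mathsf M'_{\rm alt}-\mathsf M'_{\rm null}=0$ for $\gamma'$ and the null parameters $\xi'_t$. Now $v=y-w$, so $\partial_{\gamma'}\mathcal D(E')<0$, while $\partial_\tau\mathcal D(E')>0$. The same argument gives $0<\gamma'\le C\tau$ and $|\xi'_t-1/2|\le C\tau$.

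None of these equations involves $B$ or $N$.

**Step 3: One block.** Suppose a block contains $r\le B$ sequences. Their *pattern* consists of their outcomes and the two partitions of $\{1,\dots,r\}$ induced by equality of keys. The slot names are randomly permuted, so the pattern is sufficient for testing between the two priors.

If the two partitions have $k$ and $k'$ classes, call $d=2r-k-k'$ the *defect* of the pattern. Let $Q_0$ and $Q_1$ be its probabilities under the null and the alternative.

Each probability is a sum over types and over injective assignments of slots to classes. The index set is the same under both hypotheses and has size at most $81^rB^{k+k'}$. Each term is a product of $r$ values of $\nu$ and $2r$ factors $(1\pm\xi)/B$. The parameters of the two hypotheses differ by $O(\tau)$, so
$$|Q_0-Q_1|\le C^r\tau B^{-d}.\tag{D.2}$$
Keep only the terms in which every type is $(0,0)$, and use $B(B-1)\cdots(B-k+1)\ge(B/e)^k$. This gives
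$$Q_0\ge c^rB^{-d}.\tag{D.3}$$

A pair of partitions of defect $d$ is generated by $d$ equalities. So there are at most $4^rr^{2d}/d!$ patterns of defect $d$. As $r^2/B\le r$,
$$\sum_{\text{patterns with }d\ge d_0}B^{-d}\le C^rB^{-d_0},\qquad d_0=1,2.\tag{D.4}$$

Consider a pattern with $d\le1$. Add its probability to those of all patterns with the same outcomes and coarser partitions. The total is the probability of the given outcomes together with at most one specified equality of keys. By Steps 1 and 2, this total is the same under both hypotheses. Every strictly coarser pattern has defect at least $d+1$. Thus (D.2) and (D.4) give the stronger bound
$$|Q_0-Q_1|\le C^r\tau B^{-d-1},\qquad d\le1 .\tag{D.5}$$

Use (D.5) for $d\le1$ and (D.2) for $d\ge2$. Together with (D.3) and (D.4), they yield
$$\sum_{\text{patterns}}\frac{(Q_1-Q_0)^2}{Q_0}\le\frac{C^r\tau^2}{B^2}.$$

**Step 4: All blocks.** The block labels have the same law under both hypotheses. Given these labels, the blocks are independent. A block size $r$ is Binomial$(N,1/N)$, so $\mathbb P(r>B)\le2^{-B}$ and $\mathbb EC^r\le e^C$.

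Kullback–Leibler divergence adds over independent blocks and is bounded by the Chi-squared divergence. By Pinsker's and Jensen's inequalities, the total variation distance is at most
$$N2^{-B}+C\sqrt{N\tau^2/B^2}\le0.01+C\delta N^{3/2}/K .$$
This is at most $0.1$ when $\delta\le cK/N^{3/2}$. ∎

### E Proofs of Theorem 4 and Corollary 1

The main step is to show that pairing retains enough signal, however uneven the cell probabilities are.

**Lemma E.1.** *Let $U$ and $V$ each take at most $K'$ values. Let $F=F(V)\in[0,1]$ satisfy $\mathbb E|F-\mathbb E(F\mid U)|\ge\eta>0$. Draw $N$ independent copies of $(U,V)$. Among the $N_v$ copies with $V=v$, retain $\lfloor N_v/2\rfloor$, chosen without reference to $U$. Put*
$$H=\min_h\sum_{k\text{ retained}}\{F(V_k)-h(U_k)\}^2,\qquad\Gamma=\min\{N\eta^2,\ N^4\eta^4/K'^3\}.$$
*Then $H\ge c\Gamma$ with probability at least $1-2e^{-c\Gamma}$.*

*Proof.* Write $p_u,p_v,p_{uv}$ for the marginal and joint probabilities.

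*Choice of a scale.* Let $V,V'$ be conditionally independent copies given $U$, and put $\Delta=|F(V)-F(V')|$. By Jensen's inequality $\mathbb E\Delta\ge\eta$. Hence
$$\int_{\eta/2}^1\mathbb P(\Delta>t)\,dt\ge\frac\eta2>\int_{\eta/2}^1\frac18\Big(\frac{\eta}{\sqrt t}+\frac{\eta^2}{t^2}\Big)dt .$$
So there is a $t$ for which $\mu=\mathbb P(\Delta>t)$ satisfies
$$\mu t^2\ge\eta^2/8,\qquad\mu^4t^2\ge\eta^4/8^4.\tag{E.1}$$
Call a value of $U$ or $V$ *common* if its probability is at least $\mu/(6K')$. With probability at least $\mu/2$, we have $\Delta>t$ and all of $U,V,V'$ are common. Put $\beta=\min(1,N\mu/K')$.

*Reduction to independent points.* Given all the $V_k$, the retained $U_k$ are independent with their conditional laws. Adding a point cannot decrease $H$. Thus $H$ is stochastically increasing in the retained counts. At a cost $e^{-cN}\le e^{-c\Gamma}$ in probability, we may replace $N$ by a Poisson variable of mean $N/2$.

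The counts $N_v$ are then independent Poisson variables with means $\theta_v=Np_v/2$. Write $N_v$ as a sum of $k_v=\lceil\theta_v\rceil$ independent Poisson variables of mean $\theta_v/k_v\le1$. The retained count is at least the number of summands that are at least two. Each summand is at least two with probability at least $(\theta_v/k_v)^2/6$. For common $v$ we have $\theta_v/k_v\ge\beta/12$.

It follows that $H$ stochastically dominates the sum of squares $H'$ from the following experiment. Each common $v$ has $k_v$ independent trials. A trial yields a point with probability $\beta\theta_v/(72k_v)$, and the $U$-value of that point is drawn given $V=v$. The expected number of points with values $(u,v)$ is $n_0p_{uv}$, where $n_0=\beta N/144$.

*The mean.* If $n_u$ points have $U=u$, they contribute $(2n_u)^{-1}\sum_{k,l}(F_k-F_l)^2$ to $H'$. Given that two specified trials yield points with $U=u$, the mean of $n_u$ is at most $2+n_0p_u$. By Jensen's inequality,
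$$\mathbb EH'\ge\sum_u\ \sum_{v,v'\text{ common}}\frac{n_0^2\,p_{uv}p_{uv'}\{F(v)-F(v')\}^2}{2(2+n_0p_u)} .$$
The law of $(U,V,V')$ is $p_{uv}p_{uv'}/p_u$. Restricting to common $u$ and to $\Delta>t$ gives
$$\mathbb EH'\ge\frac{n_0t^2\mu}{12}\min\Big\{1,\frac{n_0\mu}{6K'}\Big\}\ge cN\mu t^2\beta^3\ge c\Gamma ,$$
where the last step uses (E.1).

*Concentration.* Deleting point $k$ from a cell with $n_u\ge2$ lowers $H'$ by $\frac{n_u}{n_u-1}(F_k-\bar F_u)^2$, where $\bar F_u$ is the cell mean. Deleting a singleton changes nothing. These decrements lie in $[0,1]$ and sum to at most $2H'$. Apply (A.1) to the independent trials. ∎

**Proof of Theorem 4(a).** Let $S$ separate $i$, and fix $(S',a)$. Condition on $(X_j,Z)$ in all sequences and on $Y^{\rm tr}$. Then $w$ is fixed and lies in the range of $R$. The vector $Y^{\rm te}$ has independent coordinates, and its mean lies in the kernel of $R$.

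By Lemma A.1, $(S',a)$ refutes $S$ with probability at most $e^{-x}$. A union bound gives level at most $q|\mathcal S|e^{-x}\le\alpha$. ∎

**Proof of Theorem 4(b).** Let $S'$ be a neighbor set of $i$, and put $V=(Z_{S'},X_j)$. Choose $a$ so that $F=\mathbb P(X_i=a\mid V)$ satisfies $\mathbb E|F-\mathbb E(F\mid Z)|\ge2\varepsilon/q$.

For any function $h$ of $Z$, we have $\mathbb E|F-\mathbb E(F\mid Z)|\le2\,\mathbb E|F-h|$. So Lemma E.1 applies to every $U=Z_S$, with $\eta=\varepsilon/q$ and $K'=qK$.

Put $\rho_1^2=\min(qK,N)+x$. We claim that $N\ge CN_*(\varepsilon,x)$ implies
$$\Gamma\ge C'\lambda\rho_1,\tag{E.2}$$
with $C'$ as large as we wish. The first term of $N_*$ gives this bound for $N\eta^2$, and it also gives $N\ge x$. The second term makes $N^4\eta^4/K'^3$ at least a large multiple of $\sqrt{\min(K,N)\,x}$. This suffices if $x\le K$. If $x>K$, the first term alone makes $N^4\eta^4/K'^3$ at least a large multiple of $x$. This proves (E.2).

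Fix $S$, and view $F$ as a vector indexed by pairs. Then $\Pi F=F$, and $H=\|RF\|^2$ is the quantity in Lemma E.1. By (E.2), $H\ge25\lambda\rho_1$ outside probability $2e^{-x}$.

Put $e^{\rm tr}=Y^{\rm tr}-F$ and $e^{\rm te}=Y^{\rm te}-F$. By Lemma A.1, outside probability $3e^{-x}$,
$$\|\Pi e^{\rm tr}\|\le\rho_1,\qquad\langle\Pi RF,e^{\rm tr}\rangle\ge-\lambda\sqrt H,\qquad\langle w,e^{\rm te}\rangle\ge-\lambda\|w\| .$$
We have $\langle w,F\rangle=H+\langle\Pi RF,e^{\rm tr}\rangle$ and $\|w\|\le\sqrt H+\rho_1$. Since $\lambda\le\rho_1$,
$$\langle w,Y^{\rm te}\rangle-\lambda\|w\|\ge H-3\lambda\sqrt H-2\lambda\rho_1>0 .$$
So $S$ is refuted. A union bound over $S$ gives failure probability at most $5e^{-\ell}\le\alpha$. ∎

**Proof of Theorem 4(c).** Take $Z$ and $\sigma$ from Lemma D.1. Compare independent fair signs $y,w$ with the conditional law $(1+2\varepsilon\sigma yw)/4$, which satisfies Assumption 1 and has $\varepsilon_{ij}=\varepsilon$. The second moment of the mixture likelihood ratio is $\mathbb E(1+4\varepsilon^2\langle\sigma,\sigma'\rangle)^N$. Lemma D.1 now gives the first term.

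For the second term we use the following result of Canonne et al. (2018). Consider laws on $\{0,1\}^2\times[K]$. Distinguishing, with errors at most $1/3$, conditional independence of the first two coordinates given the third from total variation distance at least $\varepsilon$ to every such law requires
$$\Omega\big(\min\{K^{7/8}/\varepsilon,\ K^{6/7}/\varepsilon^{8/7}\}\big)$$
samples.

Encode $[K]$ on a fixed set of $s$ positions, and make the other positions constant. The conditionally independent laws then belong to $\mathcal N$. The distant laws satisfy Assumption 1 and $\varepsilon_{ij}\ge\varepsilon$. ∎

**Proof of Corollary 1.** For any pair $\{i,j\}$, enlarge the set of neighbors of $i$ other than $j$ to a member of $\mathcal S$. This is a neighbor set of $i$, and it separates $i$ if $\{i,j\}$ is not an edge. At level $\alpha/m^2$ we have $x\le C\{L+\log(1/\alpha)\}$. Theorem 4(a) and (b), with a union bound over pairs, give the guarantees.

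For optimality, use the last embedding with $s-1$ conditioning positions. Together with $i$ and $j$, they form a complete graph of degree $s$. The edge $\{i,j\}$ can be deleted from it under conditional independence. Any recovery procedure therefore solves the testing problem on $\{0,1\}^2\times[q^{s-1}]$. For small fixed $\varepsilon$, this needs order $q^{6(s-1)/7}$ samples. ∎
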